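# Descent Along the Edge Directions of a Rational Polytope in Polynomially Many Steps, with Applications to Basis Descent Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a cost over a polytope by moving only along vectors from a fixed finite set. Tseng called such a set a basis if it generates every contingent cone of the polytope. The smallest basis consists of the edge directions. We show that this qualitative condition already implies polynomial bounds. Suppose that each vertex of a polytope in $\Re^n$ is rational, with numerators and common denominator bounded by $N$. Then, for every basis, every linear cost and every starting point, an optimal solution can be reached in $O(n^8\log^2(nN))$ feasible steps, each of which strictly lowers the cost. The steps may cross the interior and need not be maximal. For a polytope given by an integer constraint matrix and an arbitrary real right-hand side, the number of steps is polynomial in the size of the matrix alone. In dimension four, $\Omega(\sqrt{\log N})$ steps can be necessary. We also show that Tseng's basis descent method, applied to a linear cost plus a self-concordant barrier, converges linearly at a rate that depends only on the dimension, the barrier parameter and the cycle length. The upper bounds rest on angle estimates for the edges of an arbitrary polytope in the local norm of a barrier.

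**KEY WORDS:** Basis descent, edge direction, monotone path, elementary vector, self-concordant barrier, linear programming.

## 1. Introduction

Many methods for optimizing over a polyhedral set $P$ draw their search directions from a finite list. Coordinate descent, cycle canceling in networks and the simplex method are familiar examples. Tseng [Tse89] isolated the property that such a list needs: its members and their negatives should generate the cone of feasible directions at each point of $P$. He called such a list a *basis* and studied the convergence of line searches along its members for strictly convex, essentially smooth costs. For costs that are merely convex, linear costs among them, he turned to one particular basis, the elementary vectors of Rockafellar [Roc69]. He gave no bound on the number of iterations in either case.

The elementary vectors, also called circuits, are now well understood. Suppose that $P\subseteq\Re^n$ and that the cost is linear. If the stepsizes may be chosen freely, conformal decomposition gives a path to an optimal solution with at most $n$ improving steps (see [BDF16]). If the steps must be maximal, a greedy rule needs polynomially many steps in the input size [DHL15], [DKS22], and Natura [Nat26] has shown that strongly polynomially many suffice. These arguments need the full set of elementary vectors.

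A basis can be much smaller than that set, since a basis of a polytope need only contain the directions of its edges. The general bounds known to us for descent along such a basis come from monotone paths in the graph of $P$. They are quasi-polynomial in the number of facets [Kal92], [KaK92], or linear in the number of edge directions, which can be exponential [BDL21], or, for lattice polytopes, polynomial in the magnitude of the data rather than in its bit length [Bla23]. For nonlinear costs, the classical linear rates for feasible descent methods involve error bound constants that depend on the constraints [LuT93].

The aim of this paper is to show that every basis of a polytope is efficient. Our results are as follows.

(i) For a rational polytope and any linear cost, an optimal solution can be reached from any feasible point by strictly improving feasible steps along any basis. The number of steps is polynomial in the dimension and the bit length of the vertices, whatever the number of facets or of basis vectors (Proposition 4). Hence a finite set of directions either jams on some linear cost or solves every linear cost in polynomially many steps.

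(ii) For a polytope $\{p \mid Ap\le b\}$ with $A$ integer, the number of steps is polynomial in the size of $A$, for all real $b$, all costs and all starting points (Proposition 5).

(iii) In contrast with the elementary vectors, the edge directions admit no bound in terms of the dimension alone. In dimension four, the number of steps can grow as the square root of the bit length (Proposition 6).

(iv) For an arbitrary polytope and a linear cost penalized by a self-concordant barrier, the method of [Tse89] converges at a linear rate in which no condition number of the polytope or of the basis appears (Proposition 7).

The steps in (i) and (ii) may pass through the interior and may stop short of the boundary. Thus they do not bound the number of simplex pivots, and they do not settle the polynomial Hirsch conjecture. Our bounds count steps. They do not include the work of selecting a basis vector or of evaluating a barrier.

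The main difficulty in (i) is that the iterate must be kept away from the boundary, while a centering step of the usual kind may raise the cost. We prove that, until the optimality gap is small, some edge direction lowers the cost and also gives a substantial decrease in the penalized cost. We find it on a randomly perturbed parametric simplex path [GaS55]. Such a path can have exponentially many edges, but the part of it that we need is short in the local norm of the barrier. Averaging over perturbed parametric paths is an idea that we take from analyses of the shadow vertex method [KeS06], [BrR13], [DaH16], where it is used to count edges. The barrier machinery is that of Nesterov and Nemirovskii [NeN94].

In Sec. 2 we state the problem and our assumptions. In Sec. 3 we prove two angle estimates. In Sec. 4 we use the second estimate to analyze a monotone method for linear costs. Results (i)–(iii) are proved in Sec. 5, and nonlinear costs are treated in Sec. 6.

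Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and "log" is the natural logarithm. A polytope is a nonempty bounded polyhedral set. The symbol $\preceq$ denotes the positive semidefinite order. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Problem Description

Let $P$ be a polytope in $\Re^n$ and let $c$ be an $n$-vector. Our main problem is

$$\text{Minimize }\ \langle c,p\rangle\quad\text{subject to }\ p\in P. \tag{2.1}$$

We write $\gamma(p)=\langle c,p\rangle-\min_{y\in P}\langle c,y\rangle$ for the optimality gap.

For $p\in P$, let $K(p)$ be the contingent cone, consisting of all $u$ such that $p+tu\in P$ for some $t>0$. Following [Tse89], a finite set $U$ of nonzero vectors is a *basis* for $P$ if each $K(p)$ is generated by vectors from $\pm U$. A *descent sequence* along $U$ is a finite sequence $p^0,p^1,\ldots$ in $P$ such that each step $p^{r+1}-p^r$ is parallel to a member of $U$ and satisfies $\langle c,p^{r+1}-p^r\rangle<0$.

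The following fact is standard (cf. [OnR04]).

**Fact 1.** A finite set $U$ of nonzero vectors is a basis for $P$ if and only if each edge of $P$ is parallel to a member of $U$. If $U$ is not a basis, then for some $c$ there is a non-optimal vertex from which no descent step along $U$ is possible.

**Proof.** The edges at a vertex $v$ give the extreme rays of $K(v)$, so the condition is necessary. Conversely, let $F$ be the smallest face containing $p$, and let $v$ be a vertex of $F$. Then $K(p)$ is the sum of $K(v)$ and the subspace parallel to $F$. Both are generated by edge directions.

Now suppose that no member of $U$ is parallel to the edge $[v,v']$. Choose $c^0$ whose set of minimizers over $P$ is this edge, and let $c=c^0-\eta(v'-v)$ with $\eta>0$. Then $v$ is not optimal. For small $\eta$, every $u\in\pm U\cap K(v)$ has $\langle c,u\rangle>0$. **Q.E.D.**

In Secs. 3, 4 and 6 we make the following standing assumption. [A polytope with empty interior is to be regarded as a subset of its affine hull.]

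**Assumption A.** $P$ has nonempty interior, and $\psi$ is a self-concordant barrier for $P$ with parameter $\nu\ge1$. That is, $\psi$ is three times continuously differentiable on $\operatorname{int}P$, has a positive definite Hessian, tends to $\infty$ at the boundary, and satisfies

$$|D^3\psi(p)[w,w,w]|\le2\|w\|_p^3,\qquad |\langle\nabla\psi(p),w\rangle|\le\sqrt\nu\,\|w\|_p,$$

where $\|w\|_p=\langle w,\nabla^2\psi(p)w\rangle^{1/2}$.

The logarithmic barrier of $m$ inequalities has $\nu=m$. The universal barrier of any $n$-dimensional polytope has $\nu=n$ [LeY21, Theorem 2]. We denote the norm dual to $\|\cdot\|_p$ by $\|\cdot\|_p^*$, and we put

$$\theta=2\nu+2,\qquad \psi^*=\min\psi .$$

We use the following standard properties [Nes04, Secs. 4.1–4.2]. Let $p\in\operatorname{int}P$. If $\|w\|_p<1$, then $p+w\in\operatorname{int}P$. If $\|w\|_p\le1/2$, then

$$\tfrac14\nabla^2\psi(p)\preceq\nabla^2\psi(p+w)\preceq4\nabla^2\psi(p),\qquad \psi(p+w)\le\psi(p)+\langle\nabla\psi(p),w\rangle+\|w\|_p^2. \tag{2.2}$$

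Whenever $p+w\in\operatorname{int}P$,

$$\|w\|_{p+w}\ge\frac{\|w\|_p}{1+\|w\|_p},\qquad \psi(p+w)\ge\psi(p)+\langle\nabla\psi(p),w\rangle+\|w\|_p-\log(1+\|w\|_p). \tag{2.3}$$

Finally,

$$\langle\nabla\psi(p),y-p\rangle\le\nu,\qquad\forall\,y\in P. \tag{2.4}$$

Three consequences are proved in Appendix A.

**Lemma 1.** Under Assumption A, for all $p\in\operatorname{int}P$, $y\in P$ and $t\in[0,1)$,

$$\langle\nabla\psi(p),y-p\rangle+\|y-p\|_p\le\theta, \tag{2.5}$$

$$\log(1+\|y-p\|_p/2)\le\theta+\psi(p)-\psi^*, \tag{2.6}$$

$$\psi(p+t(y-p))\le\psi(p)-\nu\log(1-t). \tag{2.7}$$

## 3. Angle Estimates for the Edges of a Polytope

Fix $n$-vectors $a$ and $h\ne0$. For an $n$-vector $\xi$, let $\Pi(\xi)$ be the set of points that maximize $\langle a+\xi+\mu h,\cdot\rangle$ over $P$ for some $\mu\in\Re$. We call such a $\mu$ a *parameter* of the point.

We say that $\xi$ is *generic* if the line $\{a+\xi+\mu h\mid\mu\in\Re\}$ misses the normal cones of all faces of dimension at least two and of all edges orthogonal to $h$. The non-generic vectors lie in finitely many hyperplanes.

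For generic $\xi$, the set $\Pi(\xi)$ is the usual parametric simplex path. It runs along edges from a minimizer to a maximizer of $\langle h,\cdot\rangle$, and this function strictly increases along it. Each edge $e$ of the path is optimal for exactly one parameter $\mu_e$. If $u_e$ is the unit vector along $e$ with $\langle h,u_e\rangle>0$, then

$$\langle a+\xi+\mu_eh,u_e\rangle=0. \tag{3.1}$$

The following estimate, proved in Appendix B, says that some such path spends little length in directions nearly orthogonal to $h$.

**Lemma 2.** Let $r,R>0$, and let $\chi:\Re\to[0,\infty)$ be integrable. Let $l_e$ be the length of the part of the edge $e$ lying in $\{p\mid\|p\|\le R\}$. Then there is a generic $\xi$ with $\|\xi\|\le r$ such that

$$\sum_{e\subseteq\Pi(\xi)}\frac{\chi(\mu_e)\,l_e}{\langle h,u_e\rangle}\ \le\ \frac{nR}{r}\int\chi(\mu)\,d\mu .$$

We first deduce that the edge directions cannot all lie near one hyperplane, when angles are measured in a local norm.

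**Proposition 1.** Under Assumption A, for every $z\in\operatorname{int}P$ and every $n$-vector $h$, there is a $u\neq0$ parallel to an edge of $P$ such that

$$\langle h,u\rangle\ \ge\ \frac{\|h\|_z^*\,\|u\|_z}{6\theta\sqrt n}.$$

**Proof.** After an affine change of variables, we can assume that $z=0$ and that $\|\cdot\|_z$ is the Euclidean norm. We can also assume that $\|h\|=1$. Let $g=\nabla\psi(0)$. Then $\pm h\in P$, $\|g\|\le\sqrt\nu$, and (2.5) reads

$$\langle g,p\rangle+\|p\|\le\theta,\qquad\forall\,p\in P. \tag{3.2}$$

Apply Lemma 2 with $a=g$, $r=1/2$, $R=3\theta$, and $\chi$ the indicator function of $[-3\theta,3\theta]$. Let $\Sigma$ be the part of $\Pi(\xi)$ on which $\langle h,\cdot\rangle$ rises from $-1/2$ to $1/2$.

Consider a point $p\in\Sigma$ with parameter $\mu$. Comparing $p$ with $\pm h$ and using (3.2), we obtain

$$|\mu|-\sqrt\nu-\tfrac12\ \le\ \langle g+\xi+\mu h,p\rangle\ \le\ \theta-\tfrac12\|p\|+\tfrac12|\mu| .$$

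Hence $\|p\|+|\mu|\le3\theta$. If $t_e$ denotes the length of $e\cap\Sigma$, it follows that

$$\sum_et_e\langle h,u_e\rangle=1,\qquad\sum_e\frac{t_e}{\langle h,u_e\rangle}\le36n\theta^2 .$$

Therefore some edge has $\langle h,u_e\rangle^2\ge1/(36n\theta^2)$. **Q.E.D.**

Proposition 1 supplies a good direction for the penalized cost $\tau\langle c,\cdot\rangle+\psi$, but that direction may raise $\langle c,\cdot\rangle$. The next result controls both functions with a single edge.

**Proposition 2.** Let Assumption A hold. Let $z\in\operatorname{int}P$ and $\tau>0$ satisfy $\tau\gamma(z)\ge6\theta$, and let $y$ be an optimal solution of (2.1). Then there is a $u$ parallel to an edge of $P$ such that

$$\langle c,u\rangle<0,\qquad\langle\tau c+\nabla\psi(z),u\rangle\le-\frac{\|u\|_z}{16\sqrt{n\Lambda}},$$

where $\Lambda=\log(12+\|y-z\|_z)$.

**Proof.** Change variables as in the previous proof, so that (3.2) holds. Put

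$$h=-c/\gamma(z),\qquad a=g-6\theta h .$$

The maximum of $\langle h,\cdot\rangle$ over $P$ is then $1$, and it is attained at $y$. Apply Lemma 2 with $r=1/16$ and $R=4\theta$, taking $\chi(\mu)=1/\mu$ on the interval $I=[\theta,\ \theta(12+\|y\|)]$ and $\chi=0$ elsewhere. Note that $\int\chi=\Lambda$. For the resulting $\xi$, define

$$\ell(p)=-\langle a+\xi,p\rangle=6\theta\langle h,p\rangle-\langle g+\xi,p\rangle .$$

By (3.2),

$$\tfrac{15}{16}\|p\|+6\theta\langle h,p\rangle\le\theta+\ell(p),\qquad\forall\,p\in P. \tag{3.3}$$

A point with parameter $\mu$ maximizes $\mu\langle h,\cdot\rangle-\ell$ over $P$. Consider the part of $\Pi(\xi)$ with nonnegative parameters. It starts at a minimizer of $\ell$, where $\ell\le\ell(0)=0$. It ends at a maximizer of $\langle h,\cdot\rangle$, where $\ell\ge5\theta$ by (3.3). By (3.1),

$$\ell(u_e)=\mu_e\langle h,u_e\rangle, \tag{3.4}$$

so $\ell$ is nondecreasing along this part. Let $\Sigma$ be the subarc on which $\ell$ rises from $\theta$ to $2\theta$.

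We claim that every $p\in\Sigma$ has $\|p\|\le4\theta$, and that every nonnegative parameter $\mu$ of $p$ lies in $I$. Comparing $p$ with $0$ gives

$$\mu\langle h,p\rangle\ge\ell(p)\ge\theta .$$

Hence $\langle h,p\rangle>0$, and $\mu\ge\theta$ because $\langle h,p\rangle\le1$. Since $\ell(p)\le2\theta$, (3.3) now yields $\|p\|\le4\theta$ and $\langle h,p\rangle\le1/2$. Comparing $p$ with $y$ gives $\mu\langle h,p\rangle-\ell(p)\ge\mu-\ell(y)$, so that

$$\mu\le2\ell(y)\le12\theta+2(\sqrt\nu+1)\|y\|\le\theta(12+\|y\|).$$

This proves the claim.

Let $t_e$ be the length of $e\cap\Sigma$, and sum over the edges with $t_e>0$. By (3.4), the claim and Lemma 2,

$$\sum_et_e\,\mu_e\langle h,u_e\rangle=\theta,\qquad\sum_e\frac{t_e}{\mu_e\langle h,u_e\rangle}\le64n\theta\Lambda .$$

The Cauchy–Schwarz inequality then bounds the length of $\Sigma$:

$$\sum_et_e\le8\theta\sqrt{n\Lambda}. \tag{3.5}$$

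On the other hand, if $p'$ and $p''$ are the first and last points of $\Sigma$, then

$$-\sum_et_e\langle a,u_e\rangle=\theta+\langle\xi,p''-p'\rangle\ge\theta-\frac{8\theta}{16}=\frac\theta2 .$$

Together with (3.5), this shows that some $u=u_e$ has $\langle a,u\rangle\le-1/(16\sqrt{n\Lambda})$. Since $\langle h,u\rangle>0$, we have $\langle c,u\rangle<0$. Since $a=g+(6\theta/\gamma(z))c$ and $\tau\ge6\theta/\gamma(z)$, we also have $\langle\tau c+g,u\rangle\le\langle a,u\rangle$. **Q.E.D.**

## 4. A Monotone Basis Descent Method for Linear Costs

For $\tau>0$, let

$$q_\tau(p)=\tau\langle c,p\rangle+\psi(p).$$

This cost is strictly convex and essentially smooth. Our method performs exact line searches on $q_\tau$ along basis vectors, but admits only vectors that also lower the original cost. As in the $\varepsilon$-basis descent method of [Tse89], a threshold excludes directions whose slope is too small.

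**Monotone Basis Descent Method**

**Stage 0.** Choose a basis $U$, a point $p^0\in\operatorname{int}P$, an accuracy $\varepsilon\in(0,1)$, and scalars $\Gamma>0$ and $\Psi$ with $\Gamma\ge\gamma(p^0)$ and $\Psi\ge\psi(p^0)-\psi^*$. Set $p=p^0$ and

$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad L=\Psi+12\theta J,\qquad\sigma=(512\,nL)^{-1/2}.$$

**Stage $j$** ($j=1,\ldots,J$). Set $\tau=6\theta\,2^j/\Gamma$. While some $u\in\pm U$ satisfies

$$\langle c,u\rangle<0,\qquad\langle\nabla q_\tau(p),u\rangle\le-\sigma\|u\|_p, \tag{4.1}$$

choose any such $u$ and replace $p$ by the minimizer of $q_\tau$ on the line through $p$ parallel to $u$.

**Proposition 3.** Under Assumption A, the above method generates a descent sequence along $U$. It stops after at most $2048\,nL^2$ line searches, at a point $p$ with $\gamma(p)<\varepsilon\Gamma$.

**Proof.** Each line search has a unique solution, which lies in $\operatorname{int}P$. By (4.1) the stepsize is positive, so $\langle c,p\rangle$ strictly decreases. By (2.2), a step of local length $\sigma/2$ along $u$ lowers $q_\tau$ by at least $\sigma^2/4$. The line search does at least as well. Since $q_\tau$ is bounded below, every stage is finite.

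We show by induction that stage $j$ starts with $\gamma(p)\le2^{1-j}\Gamma$ and ends with $\gamma(p)<2^{-j}\Gamma$. Suppose that the first inequality holds for stages $1,\ldots,j$. In each of these stages, $\tau\langle c,p\rangle$ falls by at most $12\theta$ and $q_\tau$ does not rise. Hence every iterate of stage $j$ satisfies

$$\psi(p)-\psi^*\le\Psi+12\theta j\le L .$$

By (2.6), the quantity $\Lambda$ of Proposition 2 satisfies, at such an iterate,

$$\Lambda\le\log12+\theta+L\le2L .$$

If $\gamma(p)\ge2^{-j}\Gamma$, then $\tau\gamma(p)\ge6\theta$, and Proposition 2 and Fact 1 provide a vector satisfying (4.1). Thus stage $j$ can end only when $\gamma(p)<2^{-j}\Gamma$. This completes the induction.

Now add the decreases of $q_\tau$ over all stages. The barrier terms telescope to at most $\Psi$, and the linear terms contribute at most $12\theta J$. The total is at most $L$, so the number of line searches is at most $4L/\sigma^2=2048\,nL^2$. **Q.E.D.**

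Proposition 3 requires no rationality. With the universal barrier, and with $p^0$ its minimizer, it gives $O(n^3\log^2(2/\varepsilon))$ steps for every polytope and every basis.

## 5. Exact Solution of Linear Programs

In this section $P$ is a polytope in $\Re^n$, possibly with empty interior.

### 5.1. Rational Polytopes

Let $N\ge2$. We say that $P$ has *height at most $N$* if each vertex can be written as $x/k$, where $x$ is an integer vector with entries in $[-N,N]$ and $k$ is an integer in $[1,N]$. [The denominator may vary with the vertex.]

**Proposition 4.** Let $P$ be a polytope in $\Re^n$ of height at most $N$, let $U$ be any basis for $P$, and let $c\in\Re^n$. From every vertex of $P$ there is a descent sequence along $U$ that reaches an optimal solution of (2.1) in $O(n^7\log^2(nN))$ steps. From an arbitrary point of $P$ there is one with $O(n^8\log^2(nN))$ steps.

**Proof.** By Fact 1, it suffices to take steps parallel to edges. Put $W=2nN^2$ and $\delta=W^{-n}$. The diameter of $P$ is at most $W$. With an edge joining $v=x/k$ to $v'=x'/k'$, associate the integer vector

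$$w=kk'(v'-v)=kx'-k'x .$$

Its entries are at most $2N^2$ in absolute value, so $\|w\|\le W$. The edge has length at least $1/N^2$.

*Rounding the cost.* Consider the linear system in $\tilde c$ that requires, for each edge,

$$\langle\tilde c,w\rangle\ge1,\qquad\langle\tilde c,w\rangle=0,\qquad\text{or}\qquad\langle\tilde c,w\rangle\le-1,$$

according to the sign of $\langle c,w\rangle$. A positive multiple of $c$ solves it. By Cramer's rule and Hadamard's inequality, it has a solution with entries at most $W^n$ in absolute value.

The costs $c$ and $\tilde c$ have the same descent directions among the edge directions. Since these directions generate every $K(p)$, the two costs also have the same optimal solutions. We therefore replace $c$ by $\tilde c$. [Such sign-preserving rounding goes back to Frank and Tardos [FrT87].] Then $\gamma\le W^{n+1}$ on $P$. Also, each non-optimal vertex has an improving edge, so

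$$\gamma(v)\ge1/N^2\ge1/W\qquad\text{for every non-optimal vertex }v. \tag{5.1}$$

We first treat the case where the starting point is a vertex. The sequence has three phases.

*Phase 1: entering a suitable face.* Define the slack of a facet at a point of $P$ to be the distance from the point to the affine hull of the facet. The subspace parallel to a facet is spanned by at most $n-1$ linearly independent vectors $w$. The distance of any other $w$ from this subspace is the square root of a ratio of integer Gram determinants, and so is either zero or at least $W^{-(n-1)}$. Consequently, along a unit edge direction, each slack is either constant or changes at an absolute rate between $\delta$ and $1$.

A slack that is positive at a vertex decreases along some edge from that vertex. Hence every positive slack at the starting vertex is at least $\delta/N^2\ge\delta^2$.

Suppose that all positive slacks at the current point $p$ are at least $s$. Let $F$ be the smallest face containing $p$, and suppose that $F$ contains no optimal solution. Let $v$ be a vertex that minimizes the cost over $F$, and let $u$ be the unit direction of an improving edge at $v$. Then $u\in K(v)\subseteq K(p)$, and $u$ is not parallel to $F$.

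Move to $p+(s/2)u$. The positive slacks remain at least $s/2$. Each zero slack either stays zero or becomes at least $\delta s/2$, and the latter happens for at least one slack. Thus the step is a feasible descent step, and the smallest face containing the iterate becomes strictly larger.

After at most $n$ such steps, we reach a point $p$ in the relative interior of a face $F$ that contains an optimal solution. All positive slacks at $p$ are at least $s=\delta^2(\delta/2)^n$. If $F$ is a single point, we are done.

*Phase 2: reducing the gap.* Let $\psi$ be the universal barrier of $F$ in its affine hull, so that $\nu\le n$. The segment from the minimizer of $\psi$ to $p$ can be extended beyond $p$ by a length $s$ within $F$. By (2.7),

$$\psi(p)-\psi^*\le n\log(W/s)=O(n^3\log W).$$

Apply the method of Sec. 4 to $F$ and its edge directions, with $\Psi=n\log(W/s)$, $\Gamma=W^{n+1}$ and $\varepsilon=W^{-(n+2)}$. Then $L=O(n^3\log W)$. By Proposition 3, after $O(n^7\log^2W)$ descent steps we have $\gamma(p)<1/W$.

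*Phase 3: termination.* If the cost is not constant on the smallest face containing $p$, then some edge direction of that face is a descent direction. A maximal step along it leads to a face of smaller dimension. After at most $n$ such steps, $p$ lies in a face on which the cost is constant. The vertices of this face have gap less than $1/W$. By (5.1), they and $p$ are optimal.

Finally, write an arbitrary starting point as a convex combination $\sum_i\lambda_iv^i$ of at most $n+1$ vertices, with all $\lambda_i>0$. Move the points $v^i$ along their descent sequences, one after another. The convex combination then follows a descent sequence and ends at an optimal solution. **Q.E.D.**

### 5.2. Arbitrary Right-Hand Sides

We next remove the dependence on the right-hand side, in the spirit of Tardos [Tar86]. The tool is the classical cone of right-hand sides that describe Minkowski summands of multiples of $P$ (see [McM73]).

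**Proposition 5.** Let $A$ be an $m\times n$ integer matrix with entries at most $\Delta$ in absolute value, where $\Delta\ge2$. Let $b\in\Re^m$ be such that $P=\{p\mid Ap\le b\}$ is nonempty and bounded. For every basis $U$, every $c\in\Re^n$ and every $p^0\in P$, there is a descent sequence along $U$ from $p^0$ to an optimal solution of (2.1) with $O(m^3n^{10}\log^2(n\Delta))$ steps.

**Proof.** Translate $P$ so that $p^0=0$, and hence $b\ge0$. For each vertex $v$, choose a set $B$ of $n$ linearly independent rows active at $v$. For $b'\in\Re^m$, put $v(b')=A_B^{-1}b'_B$.

Let $C$ be the cone of all $b'\ge0$ such that, for every vertex $v$, we have $Av(b')\le b'$, with equality in all rows active at $v$. Then $b\in C$. For $b'\in C$, the set $P(b')=\{p\mid Ap\le b'\}$ is a polytope containing $0$.

Every $n$-vector $a$ is a nonnegative combination of the rows active at some vertex $v$ of $P$. For that $v$ and every $b'\in C$, the point $v(b')$ maximizes $\langle a,\cdot\rangle$ over $P(b')$. Thus the support function of $P(b')$ depends linearly on $b'\in C$.

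After denominators are cleared, each constraint defining $C$ has at most $n+1$ nonzero coefficients, and these are integers of absolute value at most $(n\Delta)^n$. The cone $C$ is pointed. By Carathéodory's theorem and Cramer's rule,

$$b=\sum_i\lambda_ib^i,$$

where there are at most $m$ terms, each $\lambda_i$ is positive, and each $b^i\in C$ is an integer vector with entries at most $(n\Delta)^{O(mn)}$. Therefore

$$P=\sum_i\lambda_iP(b^i),$$

and each $P(b^i)$ has height at most $(n\Delta)^{O(mn)}$.

Each edge of a Minkowski summand is parallel to an edge of the sum, so $U$ is a basis for every $P(b^i)$. By Proposition 4, there is a descent sequence in $P(b^i)$ from $0$ to an optimal solution, with $O(m^2n^{10}\log^2(n\Delta))$ steps. Scale these sequences by the $\lambda_i$ and perform them one after another. This gives a descent sequence in $P$. Its last point is a sum of optimal solutions for the summands, and so is optimal for $P$. **Q.E.D.**

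### 5.3. A Lower Bound

The bound of Proposition 4 cannot be replaced by one that is subpolynomial in $\log N$, even in fixed dimension. Our example prescribes a nested family of slowly shrinking level sets, a device also used in [BoP22] to construct counterexamples in convex optimization.

**Proposition 6.** For every integer $k\ge1$, there exist a polytope $P\subseteq\Re^4$ with $O(k^3)$ vertices and height $2^{O(k^2)}$, a cost $c$, and a vertex $p^0$ with the following property. Every sequence in $P$ from $p^0$ to an optimal solution, whose steps are parallel to edges of $P$ and do not raise the cost, has at least $k/30$ steps.

**Proof.** Put $M=k^2$. For $j=0,\ldots,M$, let $r_j=2-j/M$. Take the $8k$ points of the plane with modulus $r_j$ and arguments $(2i+j)\pi/(8k)$, where $i=1,\ldots,8k$. Round their coordinates to the nearest multiples of $1/(20M)$, and call the resulting set $X_j$. Each point moves by less than $1/(25M)$. We need two properties of these sets.

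(a) The convex hull of $X_j$ contains the disc of radius $r_j-1/(4M)$ about the origin. Indeed, $r_j(1-\cos(\pi/(8k)))\le\pi^2/(64M)$, and $\pi^2/64+1/25<1/4$.

(b) Every point of $X_j$ is at distance at least $1/(6k)$ from every point of $X_{j+1}$. Indeed, before rounding, the distance is at least $2\sin(\pi/(16k))\ge1/(4k)$.

Write points of $\Re^4$ as $(x,t,s)$ with $x\in\Re^2$. Let $I_j=[j/M,\ 3-j/M]$, and let $P$ be the convex hull of the layers

$$S_j=\operatorname{conv}(X_j)\times I_j\times\{4^{-j}\},\qquad j=0,\ldots,M .$$

This polytope has at most $16k(M+1)$ vertices and height at most $60M4^M$. Let the cost be $s+4^{-M}t$. Every optimal solution lies in $S_M$ and has $t=1$. Let $p^0$ be a vertex of the face $S_0$ with $t=0$.

We claim that no edge joins $S_{j-1}$ to $S_l$ with $l\ge j+1$. Such an edge would cross the level $s=4^{-j}$ at a point $(x,t,4^{-j})$ that gives weight at most $1/4$ to the endpoint in $S_{j-1}$. Hence $t\in I_j$ and

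$$\|x\|\le\tfrac14r_{j-1}+\tfrac34r_{j+1}+\frac1{25M}<r_j-\frac1{4M}.$$

By (a), this point is the midpoint of a nontrivial segment in $S_j$. An edge through the point would have to contain that segment, which is impossible. This proves the claim.

Now consider an edge joining $S_j$ to $S_{j+1}$. A linear function exposing it has a nonzero coefficient of $t$, for otherwise the exposed face would contain a segment in the $t$-direction. Its endpoints therefore lie at corresponding ends of $I_j$ and $I_{j+1}$, and their $t$-coordinates differ by $1/M$. By (b), every vector $(u_x,u_t,u_s)$ parallel to this edge satisfies

$$|u_t|\le(6/k)\|u_x\| .$$

The projection of $P$ on the $x$-plane has diameter less than $5$. So a feasible step parallel to this edge changes $t$ by at most $30/k$.

Every other edge lies within a layer. A step parallel to it leaves $s$ unchanged, and so cannot raise $t$ without raising the cost. Since $t$ must rise from $0$ to $1$, at least $k/30$ steps are needed. **Q.E.D.**

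## 6. Essentially Smooth Costs and Entropy Optimization

We now consider the basis descent method of [Tse89] itself, in which $p^{r+1}$ minimizes the cost $q$ on the line through $p^r$ parallel to a chosen basis vector. We take

$$q=f+\psi,$$

and we add the following to Assumption A.

**Assumption B.** The function $f$ is continuous on $P$ and twice continuously differentiable on $\operatorname{int}P$. For some $\beta\ge0$, it satisfies $0\preceq\nabla^2f\preceq\beta\nabla^2\psi$ on $\operatorname{int}P$.

A linear $f$ has $\beta=0$. If $f$ is convex and twice continuously differentiable near $P$, we can take $\beta$ to be the supremum of $\langle w,\nabla^2f(p)w\rangle$ over all $p,w$ with $p\pm w\in P$.

We consider two ways of choosing the basis vector. The *Almost Cyclic rule* of [Tse89], with period $T$, uses every member of $U$ in each block of $T$ consecutive iterations. The *Greedy rule* uses a member that gives the largest decrease in $q$.

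**Proposition 7.** Let Assumptions A and B hold, let $U$ be any basis, and let $p^0\in\operatorname{int}P$. Put $E_r=q(p^r)-\min q$. Under the Greedy rule,

$$E_{r+1}\le E_r-\frac{\min\{E_r,1/4\}}{288(1+\beta)\theta^2n},\qquad\forall\,r. \tag{6.1}$$

Under the Almost Cyclic rule with period $T$,

$$E_{r+T}\le E_r-\frac{\min\{E_r,1/4\}}{4608(1+\beta)^2\theta^2nT},\qquad\forall\,r. \tag{6.2}$$

**Proof.** Let $p=p^r$, and measure all lengths in the norm $\|\cdot\|_p$. Put

$$\lambda=\|\nabla q(p)\|_p^*,\qquad\alpha=\min\{\lambda,1/2\},\qquad\kappa=6\theta\sqrt n .$$

We can assume that $\lambda>0$. If $\lambda\le1/2$, then (2.3) and the convexity of $f$ give

$$E_r\le\sup_{t\ge0}\{\lambda t-t+\log(1+t)\}=-\lambda-\log(1-\lambda)\le\lambda^2 .$$

Hence $\alpha^2\ge\min\{E_r,1/4\}$ in all cases.

By Proposition 1 and Fact 1, some multiple $u$ of a basis vector has length $1$ and satisfies $\langle\nabla q(p),u\rangle\le-\alpha/\kappa$. By (2.2), within distance $1/2$ of $p$ we have

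$$\tfrac14\nabla^2\psi(p)\preceq\nabla^2q\preceq4(1+\beta)\nabla^2\psi(p). \tag{6.3}$$

Let $t=\alpha/(4(1+\beta)\kappa)$, which is less than $1/2$. The step $tu$ lowers $q$ by at least

$$\frac{t\alpha}\kappa-2(1+\beta)t^2=\frac{\alpha^2}{8(1+\beta)\kappa^2}.$$

This proves (6.1).

By (6.3), the derivative of $q$ along $u$ is negative at all points at distance less than $t$ from $p$. It vanishes after a line search along $u$. Under the Almost Cyclic rule, the polygonal path through the iterates must therefore reach distance $t$ from $p$ within $T$ iterations.

Stop the path when it first does so. It then consists of at most $T$ segments, whose lengths $l_i$ add up to at least $t$. On each segment, the directional derivative of $q$ is nonpositive, and the second derivative is at least $1/4$ by (6.3). So $q$ falls by at least $l_i^2/8$ on the $i$-th segment. The total decrease is at least $t^2/(8T)$, which proves (6.2). **Q.E.D.**

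### 6.1. "Log(x)" Entropy Optimization

Consider the problem, treated in [Tse89, Sec. 5.1], of minimizing $-\sum_{j=1}^m\log x_j$ over a nonempty bounded set $\{x\mid Ax=b,\ x>0\}$ of dimension $n\ge1$. The cost is itself a barrier for the closure of this set, with $\nu=m$ and $\beta=0$.

Apply the basis descent method to this primal problem, with any basis and the Greedy rule. By (6.1), it reaches an error of at most $\varepsilon\in(0,1/4)$ within

$$O\big(m^2n\,(E_0+\log(1/\varepsilon))\big)$$

line searches. The entries of $A$ and $b$ enter this bound only through the initial error $E_0$.

### 6.2. Convex Costs That Are Not Strictly Convex

By lowering the weight of the barrier, we can minimize $f$ itself over $P$. This is the problem for which [Tse89, Sec. 6] uses the elementary vectors. Let $f^*=\min_Pf$.

**Proposition 8.** Let Assumptions A and B hold, and let $U$ be any basis. Let $p^0$ minimize $\psi$, and suppose that $\Gamma\ge f(p^0)-f^*$ and $0<\varepsilon\le\Gamma$. Starting from $p^0$, the Greedy rule, applied in turn to the costs $(2^j/\Gamma)f+\psi$ for $j=1,2,\ldots$, finds a point $p$ with $f(p)-f^*\le\varepsilon$ in

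$$O\big(n\nu^3\,[\log(\theta\Gamma/\varepsilon)+\nu\beta/\varepsilon]\big)$$

line searches. [The values of $f$ need not decrease monotonically.]

**Proof.** Call $p$ *$\tau$-central* if it minimizes $\tau f+\psi$ to within $1$. Then $p^0$ is $(1/\Gamma)$-central.

Let $p$ be $\tau$-central, and compare it with the midpoint between $p$ and a minimizer of $f$. By (2.7) and the convexity of $f$,

$$\tau(f(p)-f^*)\le2(1+\nu\log2)\le\theta. \tag{6.4}$$

Hence $p$ minimizes $2\tau f+\psi$ to within $1+\theta$. By (6.1), a further $\lceil1152(1+2\tau\beta)\theta^3n\rceil$ line searches produce a $2\tau$-central point. By (6.4), we can stop as soon as $\tau\ge\theta/\varepsilon$. Summing over the successive values of $\tau$ gives the bound. **Q.E.D.**

Two questions remain open. We do not know whether the bound in Proposition 5 can be made polynomial in $m$ and $n$ alone. Nor do we know whether Proposition 4 remains true with maximal steps, if the bound is also allowed to depend polynomially on the number of facets.

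## Appendix A.

**Proof of Lemma 1.** Put $\rho=\|y-p\|_p$ and $\phi(t)=\psi(p+t(y-p))$ for $t\in[0,1)$. By (2.3) and (2.4),

$$\sqrt{\phi''(t)}\ge\frac{\rho}{1+t\rho},\qquad(1-t)\phi'(t)\le\nu. \tag{A.1}$$

Integrating the bound on $\phi'$ gives (2.7). The two inequalities together give

$$2\nu\ge\phi'(1/2)\ge\phi'(0)+\frac{\rho^2}{2+\rho}\ge\phi'(0)+\rho-2,$$

which is (2.5).

Now apply (2.5) at the point $p+t(y-p)$. This yields $(1-t)\big(\phi'(t)+\sqrt{\phi''(t)}\big)\le\theta$. By (A.1), for $t\le1/2$,

$$\phi'(t)\le2\theta-\frac\rho{1+t\rho}.$$

Integrating over $[0,1/2]$ and using $\phi(1/2)\ge\psi^*$, we obtain (2.6). **Q.E.D.**

## Appendix B.

**Proof of Lemma 2.** Let $N_e$ be the normal cone of $P$ at the edge $e$. We write "vol" for $n$-dimensional measure and "area" for $(n-1)$-dimensional measure. We first show that every ball $B$ of radius $r$ satisfies

$$\sum_el_e\operatorname{area}(N_e\cap B)\le\frac{nR}r\operatorname{vol}(B), \tag{B.1}$$

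where the sum is over all edges of $P$.

We can assume that some $l_e$ is positive. Let $Q$ be the convex hull of the segments $e\cap\{p\mid\|p\|\le R\}$ with $l_e>0$. Then $Q$ is a polytope contained in $P\cap\{p\mid\|p\|\le R\}$. Each of these segments equals $Q\cap e$. It is therefore an edge of $Q$, and its normal cone with respect to $Q$ contains $N_e$.

For a vertex $v$ of $Q$, let $C_v$ be the normal cone of $Q$ at $v$. These cones are $n$-dimensional, have disjoint interiors and cover $\Re^n$. The facets of $C_v$ are the normal cones $C_v\cap C_{v'}$ of the edges $[v,v']$ of $Q$, and the outward unit normal of such a facet is $(v'-v)/\|v'-v\|$.

Apply the divergence theorem to the constant vector field $v$ on $C_v\cap B$, and sum over $v$. With $\mathbf n$ the outward unit normal of $\partial B$, we obtain

$$\sum_{[v,v']}\|v'-v\|\operatorname{area}(C_v\cap C_{v'}\cap B)=\sum_v\int_{C_v\cap\partial B}\langle v,\mathbf n\rangle\le R\operatorname{area}(\partial B).$$

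Since $\operatorname{area}(\partial B)=(n/r)\operatorname{vol}(B)$, this proves (B.1).

Now fix an edge $e$ of $P$ that is not orthogonal to $h$. For generic $\xi$, this edge belongs to $\Pi(\xi)$ with parameter $\mu$ exactly when $\xi=w-a-\mu h$ for some $w\in N_e$. Since $N_e$ is orthogonal to $u_e$, the map $(w,\mu)\mapsto w-a-\mu h$ is one-to-one on $N_e\times\Re$ and has Jacobian $\langle h,u_e\rangle$.

Let $B_\mu$ be the ball of radius $r$ centered at $a+\mu h$. Changing variables for each edge and summing, we find that

$$\int_{\|\xi\|\le r}\ \sum_{e\subseteq\Pi(\xi)}\frac{\chi(\mu_e)\,l_e}{\langle h,u_e\rangle}\,d\xi\ \le\ \int\chi(\mu)\sum_el_e\operatorname{area}(N_e\cap B_\mu)\,d\mu .$$

By (B.1), the average of the left-hand integrand over the ball $\|\xi\|\le r$ is at most $(nR/r)\int\chi$. Almost every $\xi$ is generic, so some generic $\xi$ in this ball satisfies the same bound. **Q.E.D.**
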